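# When Weak Factors Are Everywhere: Estimating the Canonical Decomposition beyond Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak common component of a factor model can keep a fixed share of the variance of a growing panel when common shocks reach different series at different dates. We give an estimation theory that covers this case. Consider $n$ Gaussian series of length $T$ whose impulse responses have bounded absolute sums and whose idiosyncratic spectrum is bounded above and below. Measure error by its mean square over the panel. If the number of static factors is bounded and $n/T$ stays away from zero, every estimator that commutes with rotations of the cross-section, including dynamic principal components, asymptotically misses a fixed fraction of the weak variance. If $\log n=o(T)$, one convex program estimates the dynamic common component consistently *if and only if* an oracle knowing all parameters does. The program uses only the two upper bounds above. It needs no eigengap, no number of shocks and no bound on the delays. Whenever the oracle is consistent, a one-sided estimator is also consistent at the end of the sample, on average over the series. Neither summability nor the condition $\log n=o(T)$ can be dropped.

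## 1 Introduction

Let $(y_{it})$ be a large panel of zero-mean stationary time series. The static factor model of Chamberlain and Rothschild (1983) writes $y_{it}=C_{it}+e_{it}$, where $C_{it}=\Lambda_iF_t$ loads $r$ factors contemporaneously and the covariance matrix of $e_t$ has bounded eigenvalues. The generalized dynamic factor model of Forni et al. (2000) and Forni and Lippi (2001) writes $y_{it}=\chi_{it}+\xi_{it}$, where $\chi_{it}$ is a moving average of $q$ common shocks and the spectral density of $\xi_t$ has bounded eigenvalues. Gersing, Barigozzi, Rust and Deistler (2023), hereafter GBRD, joined the two in the canonical decomposition
$$y_{it}=C_{it}+e^\chi_{it}+\xi_{it},\qquad \chi_{it}=C_{it}+e^\chi_{it}.$$
They argue that the *weak common component* $e^\chi_{it}$ is widespread. They estimate that it explains more than 5% of the variance in 94 of 123 U.S. macroeconomic series.

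Suppose that such a share persists as the panel grows. With finitely many shocks, this requires impulse responses that do not decay uniformly over the series (Remark 1). The leading case is GBRD's Example 1, in which each series receives the same shock one period after its predecessor.

Existing rates do not cover this regime. Those of Forni et al. (2017), Barigozzi et al. (2024) and GBRD assume uniform geometric decay, and Gersing (2026) assumes finitely many lags. Wen and Hurvich (2026) allow long memory, but keep an eigengap and uniformly smooth short-memory filters. Forni et al. (2000) need no uniform decay, but require $T$ to grow sufficiently fast with $n$, at an unspecified speed.

We ask when the canonical decomposition can be estimated in this regime, and by which method. For Gaussian panels with summable impulse responses and an idiosyncratic spectrum bounded above and below, the answers are as follows.

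First, principal components fail (Theorem 2). With $r$ fixed and $n,T\to\infty$, an estimator whose output has rank $o(\min(n,T))$ misses the entire average weak variance. A rotation-equivariant estimator of any rank misses a fraction of order at least $n/(n+T)$. Onatski (2012) showed that static principal components cannot recover weak factors. In wide panels, the dynamic methods have the same defect as soon as the weak factors carry a fixed share of the variance.

Second, and this is our main result, the failure can be avoided (Theorems 3 and 4). We project the data on the convex set of arrays that look idiosyncratic up to sampling error, and keep the residual. If $R^*$ is the risk of the conditional expectation computed from the true parameters, our estimator has risk
$$O\Big(\sqrt{R^*}+\{\log(nT)/T\}^{1/4}\Big).$$
So, when $\log n=o(T)$, a common component that can be recovered with known parameters can also be recovered without them.

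Third, the same conditions give consistency in real time. Under a mild condition on the static loadings, the weak variance can also be removed from the forecast error at any fixed horizon (Theorem 5). Theorem 6 gives lower bounds.

Several ingredients have precedents. Our program is a form of kernel learning (Micchelli and Pontil, 2005), with an entrywise penalty on a semidefinite matrix as in d'Aspremont et al. (2007). Denoising by subtracting a projection, and the inequality that goes with it, appear in Chambolle (2004) and Bhaskar et al. (2013). Theorem 2 uses the information inequality in the manner of Hodges and Lehmann (1951), and Theorem 5 uses the $\ell_1$ argument of Greenshtein and Ritov (2004). The closest results outside econometrics concern multichannel blind deconvolution with random sparse inputs (Li and Bresler, 2019) and approximate dictionary learning with arbitrary coefficients (Bhaskara and Tai, 2019). These give exact recovery and compression guarantees, rather than a separation of signal from dependent noise of the same size.

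Section 2 describes what a finite panel reveals and what principal components miss. Section 3 presents the estimators and their properties. Section 4 concludes. The longer proofs are in the Appendix.

**Basic notation.** Throughout, $n,T\ge2$ and $N=nT$. The $n\times T$ arrays of $y,\chi,\xi,C,e^\chi$ are $Y,X,\Xi,C,W$. We also view them as vectors in $\mathbb R^N$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mu_j$ is the $j$-th largest eigenvalue. Standard white noise has spectral density $I$. The risk of an estimator is
$$R(\widehat X,X)=N^{-1}\,\mathbb E\|\widehat X-X\|^2,$$
and *consistent* means that the risk tends to zero. Models may change with $(n,T)$.

## 2 Representation theory

### 2.1 Panels with arbitrary delays

**A1 (Dynamic structure).** We have $y_{it}=\chi_{it}+\xi_{it}$ with
$$\chi_{it}=\sum_{\ell\ge1}\sum_{j\in\mathbb Z}K_{i\ell}(j)\,\varepsilon_{\ell,t-j}.$$
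The $\varepsilon_{\ell t}$ are zero-mean and orthonormal, and the coefficients of each series are square summable. The process $\xi_t$ is zero-mean, weakly stationary and orthogonal to the shocks at all leads and lags. Its spectral density satisfies $f_\xi(\theta)\preceq MI$, where $M\ge1$.

**A2 (Summability).** $\max_i\sum_{\ell,j}|K_{i\ell}(j)|\le A$, where $A\ge1$.

**A3 (Static structure).** We have $\chi_t=C_t+e^\chi_t$ with $C_t=\Lambda F_t$. Here $\Lambda$ is $n\times r$, $F_t$ is a time-invariant linear filter of the shocks, and $\mathbb E[e_t^\chi F_t']=0$. The covariance matrix of $e_t=e^\chi_t+\xi_t$ satisfies $\Gamma_e\preceq MI$.

**A4 (Gaussianity).** The shocks and $\xi$ are jointly Gaussian, and $f_\xi(\theta)\succeq\sigma^2I$ for some $\sigma\in(0,1]$.

By Theorem 5 of GBRD, an infinite panel with both a static and a dynamic factor structure satisfies A1 and A3 for every $n$, with fixed $r$ and $M$. Assumption A2 restricts the size of the responses and says nothing about their timing. It bounds the variance and the spectral density of each $\chi_{it}$ by $A^2$.

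Under A3, let $P$ be the projection on the column space of $\Lambda$, let $\Pi=I-P$, and define the *average weak variance*
$$\omega=\frac1n\sum_{i=1}^n\operatorname{Var}(e^\chi_{it}).$$

**Example 1 (Period and cohort effects).** Let $\chi_{it}=\lambda_i\varepsilon_t+\beta_i\varepsilon_{t-d_i}$, with bounded coefficients and distinct unknown delays $d_i\ge1$. Then $C_{it}=\lambda_i\varepsilon_t$, the $e^\chi_{it}=\beta_i\varepsilon_{t-d_i}$ are contemporaneously uncorrelated, and $\omega=n^{-1}\sum_i\beta_i^2$. If $i$ is age and $d_i=i$, the weak component is a cohort effect of the kind used by Renshaw and Haberman (2006). The simplest case is GBRD's example with added noise,
$$y_{it}=\varepsilon_{t-i}+z_{it},\tag{1}$$
where all the $\varepsilon_t$ and $z_{it}$ are independent $N(0,1)$. It satisfies A1–A4 with $A=\sigma=\omega=1$, $M=2$ and $r=0$.

**Remark 1 (Uniform decay forces $\omega\to0$).** Suppose that there are $q$ shocks. Project $F_t$ out of $\varepsilon_{t-j}$, $|j|\le J$. The residuals span a space of dimension at most $q(2J+1)$. By A3, each direction in that space explains at most $M$ of the total variance of $e_t^\chi$. The remaining variance is at most that of the omitted lags. Hence
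$$\omega\le \frac{Mq(2J+1)}n+\frac1n\sum_{i,\ell}\sum_{|j|>J}K_{i\ell}(j)^2 .$$

### 2.2 What a finite panel reveals about its common component

Call $u=(\ell,s)$ a *dated shock*. Its *exposure* is the variance it contributes to the sample, and we summarize the exposures by an index $\rho$:
$$v_u=\sum_{i=1}^n\sum_{t=1}^TK_{i\ell}(t-s)^2,\qquad \rho=\frac1N\sum_u\psi(v_u),\qquad \psi(v)=\min(v,\sqrt v).$$
The index is small when most of the common variance comes from dated shocks with large exposure. With $q$ shocks and lags in $\{0,\dots,D\}$, at most $q(T+D)$ exposures are nonzero. Under A2, Cauchy–Schwarz then gives
$$\rho\le A\sqrt{\frac{q(T+D)}{nT}}.\tag{2}$$
In model (1), for instance, $\rho\le\sqrt{1/n+1/T}$.

Let $R^*=R(\mathbb E[X\mid Y],X)$ be the *oracle risk*. No estimator has a smaller risk, even if it uses the true parameters.

**Theorem 1 (Recoverability).** *Under A1, A2 and A4,*
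$$\frac{\sigma^2\rho^2}{16A^2}\le R^*\le M\rho .$$

**Proof.** Write $X=\sum_uK_u\varepsilon_u$ with $K_u\in\mathbb R^N$, so that $v_u=\|K_u\|^2$. Put $\Sigma=\sum_uK_uK_u'$ and $\bar R=N^{-1}\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}$.

The estimator $\Sigma(\Sigma+MI)^{-1}Y$ has risk at most $N^{-1}\operatorname{tr}\{M\Sigma(\Sigma+MI)^{-1}\}\le M\bar R$. Since $\Sigma\succeq K_uK_u'$,
$$N\bar R=\sum_uK_u'(I+\Sigma)^{-1}K_u\le\sum_u\frac{v_u}{1+v_u}\le N\rho .$$
This proves the upper bound.

By A4 we may write
$$\Xi=\Xi^0+\sigma Z,\tag{3}$$
where $Z$ is standard Gaussian, $\Xi^0$ is stationary Gaussian, and $Z$, $\Xi^0$ and the shocks are independent. Revealing $\Xi^0$ cannot increase the oracle risk. So $R^*\ge N^{-1}\operatorname{tr}\{\sigma^2\Sigma(\Sigma+\sigma^2I)^{-1}\}\ge\sigma^2\bar R$.

Let $w_u$ be the $\ell_1$ norm of $K_u$, so that $\sum_uw_u\le AN$. Define
$$H=\sum_u\frac{K_uK_u'}{\max(w_u,1)}.$$
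(Weighting by column sums is borrowed from tomography; see Andersen and Kak, 1984.) Then $0\preceq H\preceq\Sigma$. The absolute row sums of $H$ are at most $A$, so $\mu_1(H)\le A$. Therefore
$$\operatorname{tr}H\le(1+A)\operatorname{tr}\{H(I+H)^{-1}\}\le2AN\bar R.$$
By Cauchy–Schwarz and $\bar R\le1$,
$$N\rho\le\sum_{w_u\le1}v_u+\sum_{w_u>1}\sqrt{v_u}\le\operatorname{tr}H+\sqrt{AN\operatorname{tr}H}\le4AN\sqrt{\bar R}.\qquad\blacksquare$$

### 2.3 Implications for principal component analysis

An estimator $g$ is *equivariant* if, for each orthogonal $n\times n$ matrix $O$, we have $g(OY)=Og(Y)$ for almost every $Y$. The next result holds model by model (see Appendix A for a proof).

**Theorem 2 (Failure of low-rank and equivariant estimators).** *Let A1–A4 hold.*

*(i) If the $n\times T$ array $g(Y)$ always has rank at most $k$, then*
$$R(g,X)\ge\omega-\frac{rM}n-A\sqrt{k\Big(\frac{A^2}T+\frac{2M}n\Big)}.$$

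*(ii) If $g$ is equivariant, then*
$$R(g,X)\ge\frac{\sigma^2}{16(A^2+M)}\cdot\frac n{n+T}\cdot\Big(\omega-\frac{rM}n\Big).$$

*Both bounds also hold for $R(g,W)$.*

**Remark 2 (Which estimators are covered).** Fill any unestimated dates with zeros. GBRD's two-sided estimator then has rank at most $2q(2\mathcal B_T+1)$, where $\mathcal B_T$ is the bandwidth. Their one-sided estimator, for a given ordering of the series, has rank at most $q(\mathcal K_T+1)$, where $\mathcal K_T$ is the truncation lag. The estimator of Gersing (2026) with $p$ lags has rank at most $r(p+1)$. Standardizing the series does not affect these bounds. Part (ii) covers static and dynamic principal components of the unstandardized data, and regressions on their leads and lags, whatever the bandwidth and the number of components.

## 3 Estimation of the canonical decomposition

### 3.1 Estimation in practice

The inputs are the bound $M$ and a tolerance $\delta>0$ for the sampling error of a single autocovariance.

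**Part I – The dynamic common component.** Let $\mathcal H$ be the cone of positive semidefinite $N\times N$ matrices whose $((i,t),(k,s))$ entry has the form $H_{ik}(t-s)$. Put
$$\operatorname{pen}(H)=M\operatorname{tr}H+\delta\,T\sum_{i,k}\sum_{|j|<T}|H_{ik}(j)|,$$
and compute
$$\widehat H\in\arg\min_{H\in\mathcal H}\big\{Y'(I+H)^{-1}Y+\operatorname{pen}(H)\big\},\qquad\widehat X=\widehat H(I+\widehat H)^{-1}Y.\tag{4}$$
By a Schur complement, this is a semidefinite program of size polynomial in $n$ and $T$. Lemma 3 shows that $Y-\widehat X$ is the Euclidean projection of $Y$ on
$$\mathcal N=\{V\in\mathbb R^N:\ V'HV\le\operatorname{pen}(H)\text{ for all }H\in\mathcal H\}.$$
The set $\mathcal N$ is a finite-sample version of the class of dynamically idiosyncratic panels.

**Part II – The static common component.** Let $\widehat C$ be a best approximation of $Y$ of rank at most $k$, for some $k\ge r$. If $r$ is unknown, let $k$ diverge slowly.

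**Part III – The weak common component.** Set $\widehat W=\widehat X-\widehat C$.

**Part IV – Real-time estimates and forecasts.** Let $m=\lfloor T/3\rfloor$ and fix a horizon $0\le h<m$. For a filter $c(L)=\sum_{j=h}^mc_jL^j$ with $c_j\in\mathbb R^{1\times n}$, let $|c|_1$ and $|c|_2$ be the $\ell_1$ and $\ell_2$ norms of all its coefficients. Let $\mathcal C$ be the set of such filters with $|c|_1\le\delta^{-1/4}$. Define $\hat c_i^{\,a}$ as the minimizer over $\mathcal C$, of least $\ell_2$ norm, of
$$\frac1m\sum_{t=T-a-m+1}^{T-a}\{y_{it}-c(L)y_t\}^2+2M|c|_2 .$$
Set $\widetilde\chi_{i,T+h}=m^{-1}\sum_{a=1}^m\hat c_i^{\,a}(L)y_{T+h}$. This uses only observations dated $1,\dots,T$.

### 3.2 Consistency

For a stationary panel $z$, let
$$\Delta(z)=\max_{i,k\le n,\ |j|<T}\Big|\frac1T\sum_{t:\ 1\le t,\,t-j\le T}\big(z_{it}z_{k,t-j}-\mathbb Ez_{it}z_{k,t-j}\big)\Big| .$$

**A5 (Sampling error).** $\mathbb E\Delta(\xi)\le\delta$ and $\mathbb P\{\Delta(\xi)>\delta\}\le\delta$.

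The first result needs neither Gaussianity nor summability, and it uses only second moments of the shocks. Proofs for this section are in Appendix B.

**Theorem 3 (Risk bounds).**

*(i) Under A1 and A5,*
$$R(\widehat X,X)\le12\sqrt M\,\rho+\frac{12}n\sum_{i,\ell,j}\min\big\{K_{i\ell}(j)^2,\ \sqrt\delta\,|K_{i\ell}(j)|\big\}+4M\delta .$$
*Under A2, the middle term is at most $12A\sqrt\delta$.*

*(ii) Under A1 and A3, if $\mathbb E\Delta(y)\le\delta$ and $k\ge r$, then*
$$R(\widehat C,C)\le18k\Big(\frac Mn+\delta\Big),\qquad R(\widehat W,W)\le2R(\widehat X,X)+2R(\widehat C,C).$$

For Gaussian panels we take
$$\delta=\kappa_0(A^2+M)\sqrt{\frac{\log N}T},\tag{5}$$
where $\kappa_0\ge1$ is the absolute constant of Lemma 2. When $\delta\le1$, that lemma gives both A5 and $\mathbb E\Delta(y)\le\delta$.

**Theorem 4 (Consistency whenever the oracle is consistent).** *Let A1, A2 and A4 hold, and let $\delta\le1$ be given by (5). Then*
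$$R^*\le R(\widehat X,X)\le\frac{48A\sqrt M}\sigma\sqrt{R^*}+12A\sqrt\delta+4M\delta .$$
*Along any sequence of such models with fixed $A,M,\sigma$, with $n,T\to\infty$ and $\log n=o(T)$, the following are equivalent:*

*(a) some estimator, possibly using the true parameters, is consistent for $X$;*

*(b) $\rho\to0$;*

*(c) $\widehat X$ is consistent for $X$.*

*If also A3 holds, $k\ge r$ and $k(1/n+\delta)\to0$, then $\widehat C$ is consistent, and (a)–(c) are equivalent to the consistency of $\widehat W$.*

**Proof.** Insert $\rho\le4A\sqrt{R^*}/\sigma$ from Theorem 1 into Theorem 3(i). Statement (a) says that $R^*\to0$. Since $\delta\to0$, the equivalences follow from this bound and Theorem 1. The last claim follows from Theorem 3(ii) and $\widehat X-X=(\widehat W-W)+(\widehat C-C)$. $\blacksquare$

**Remark 3 (Static versus dynamic principal components).** Take a sequence as in Theorem 4 that satisfies A3 with fixed $r$, and let $n/T$ stay away from zero. If any equivariant estimator is consistent for $X$, then $\omega\to0$ by Theorem 2(ii). But then $r$ static principal components are already consistent for $X$, by Theorem 3(ii). In such panels, dynamic principal components are consistent only when static ones are. By contrast, (4) is consistent in model (1) whenever $n,T\to\infty$ with $\log n=o(T)$.

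**Remark 4 (Scope and rates).** By (2), it suffices that $q(T+D)=o(nT)$. Thus the number of shocks, or the largest delay, may exceed $T$. Theorem 3(i) also allows long memory. If $\sum_{\ell,j}|K_{i\ell}(j)|^p\le A$ for all $i$ and some $p\in[1,2)$, its middle term is at most $12A\delta^{1-p/2}$. The generality has a price: under GBRD's own assumptions, their rates are faster than ours.

**Theorem 5 (Real-time estimation and forecasting).** *Let A1, A2 and A4 hold, and let $\delta\le1$ be given by (5).*

*(i) For every series $i$ and an absolute constant $\kappa_1$,*
$$\mathbb E(\widetilde\chi_{i,T+h}-\chi_{i,T+h})^2\le\min_{c\in\mathcal C}\big[\mathbb E\{\chi_{it}-c(L)y_t\}^2+4M|c|_2\big]+\kappa_1\sqrt\delta .$$

*Now take a sequence as in Theorem 4 with $\rho\to0$.*

*(ii) For $h=0$, we have $n^{-1}\mathbb E\|\widetilde\chi_T-\chi_T\|^2\to0$.*

*(iii) Suppose also that A3 holds with fixed $r$ and that $P$ has bounded absolute row sums. Then, for every fixed $h\ge1$,*
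$$n^{-1}\mathbb E\|\widetilde\chi_{T+h}-\chi_{T+h}\|^2\le n^{-1}\mathbb E\|C_t\|^2+o(1).$$

**Remark 5 (The weak variance is predictable).** The average variance of $\chi_t$ is $n^{-1}\mathbb E\|C_t\|^2+\omega$. Part (iii) says that the forecast removes at least $\omega$ from it. When $r=0$, the forecast is asymptotically exact. The condition on $P$ holds if the loadings are bounded and $\mu_r(\Lambda'\Lambda)$ is of order $n$, since the entries of $P$ are then $O(1/n)$.

### 3.3 Optimality

The *minimax risk* of a class of models is $\inf_g\sup R(g,X)$, where the infimum is over all functions of $Y$.

**Theorem 6 (Lower bounds).**

*(i) Let $n\ge6^4$, $n^{-1/4}\le\rho_0\le1$, $4\kappa_0\sqrt{\log N/T}\le\delta\le1$ and $M\ge2$. The minimax risk of the models satisfying A1, A2, A5 and $\rho\le\rho_0$ is at least $(\rho_0+\sqrt\delta)/96$. For fixed $A$ and $M$, the estimator (4) therefore attains the minimax rate in this class.*

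*(ii) Let $T\to\infty$ with $\log n\ge bT$ for some $b>0$. Consider the Gaussian one-shock models with standard white noise $\xi$, $A=1$ and $\rho\le n^{-1/4}$. Their minimax risk stays away from zero.*

*(iii) Consider the Gaussian one-shock models with standard white noise $\xi$ and $\rho\le\sqrt{1/n+1/T}$, with A2 replaced by $\operatorname{Var}(\chi_{it})=1$. Their minimax risk is at least $n/\{48(n+T)\}$.*

Part (i) uses a non-Gaussian, non-ergodic idiosyncratic process. We do not claim that the exponent $1/4$ is optimal among Gaussian models.

## 4 Conclusions

For Gaussian panels with summable responses and an idiosyncratic spectrum bounded above and below, the canonical decomposition can be estimated without restricting the timing of the responses in advance. When $\log n=o(T)$, the only obstacle to estimating the dynamic common component is the one an oracle also faces: too much variance may come from shocks that the sample barely sees. In wide panels with a non-vanishing weak share, a consistent estimator can be neither of low rank nor rotation-equivariant.

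We have not studied the estimators numerically. Fast algorithms for (4) and a data-driven choice of $M$ remain open.

## References

Andersen, A. H. and Kak, A. C. (1984). Simultaneous algebraic reconstruction technique (SART). *Ultrasonic Imaging* 6.

Barigozzi, M., Hallin, M., Luciani, M. and Zaffaroni, P. (2024). Inferential theory for generalized dynamic factor models. *Journal of Econometrics* 239.

Bhaskar, B. N., Tang, G. and Recht, B. (2013). Atomic norm denoising with applications to line spectral estimation. *IEEE Transactions on Signal Processing* 61.

Bhaskara, A. and Tai, W. M. (2019). Approximate guarantees for dictionary learning. *COLT*; arXiv:1905.12091.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chambolle, A. (2004). An algorithm for total variation minimization and applications. *Journal of Mathematical Imaging and Vision* 20.

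d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Review of Economics and Statistics* 82.

Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2017). Dynamic factor models with infinite-dimensional factor space: asymptotic analysis. *Journal of Econometrics* 199.

Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory* 17.

Gersing, P. (2026). A distributed lag approach to the generalized dynamic factor model. arXiv:2410.20885.

Gersing, P., Barigozzi, M., Rust, C. and Deistler, M. (2023). The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067, revised version.

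Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*.

Li, Y. and Bresler, Y. (2019). Multichannel sparse blind deconvolution on the sphere. arXiv:1805.10437.

Micchelli, C. A. and Pontil, M. (2005). Learning the kernel function via regularization. *Journal of Machine Learning Research* 6.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168.

Renshaw, A. E. and Haberman, S. (2006). A cohort-based extension to the Lee–Carter model for mortality reduction factors. *Insurance: Mathematics and Economics* 38.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

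Wen, Q. and Hurvich, C. M. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.

# Appendix

## A Proof of Theorem 2

**Lemma 1.** *Let $S$ and $G$ be fixed $n\times T$ matrices, let $Z$ be standard Gaussian, and let $g$ be equivariant. With $\nu=\sigma^2(n-1)+\|S\|^2/(n-1)$,*
$$\mathbb E\|g(S+\sigma Z)-G\|^2\ge\sigma^2(n-1)\operatorname{tr}\{G'(SS'+\nu I)^{-1}G\}.$$

**Proof.** Assume that the left side is finite. Write $g$ for $g(S+\sigma Z)$, and let $\bar g=\mathbb Eg$. For skew-symmetric $\Omega$, equivariance gives $\mathbb Eg(e^{a\Omega}S+\sigma Z)=e^{a\Omega}\bar g$. The Gaussian likelihood ratio is differentiable in $L^2$, so differentiating at $a=0$ yields
$$\mathbb E[g\,\langle Z,\Omega S\rangle]=\sigma\,\Omega\bar g.\tag{A.1}$$

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $SS'$, with eigenvalues $s_j$. For $j<k$, put $\Omega_{jk}=u_ju_k'-u_ku_j'$. The matrices $\Omega_{jk}S$ are mutually orthogonal, with squared norms $s_j+s_k$. Also $\|\Omega_{jk}\bar g\|^2=g_j^2+g_k^2$, where $g_j=\|u_j'\bar g\|$.

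Fix $\eta>0$. By (A.1), Bessel's inequality and then Jensen's inequality,
$$\mathbb E\|g-\bar g\|^2\ge\sigma^2\sum_{j<k}\frac{g_j^2+g_k^2}{s_j+s_k+\eta}\ge\sum_jb_jg_j^2,\qquad b_j=\frac{\sigma^2(n-1)}{s_j+\|S\|^2/(n-1)+\eta}.$$
Pairs with $s_j+s_k=0$ contribute nothing, by (A.1).

Put $G_j=\|u_j'G\|$. The squared bias is at least $\sum_j(g_j-G_j)^2$, and
$$(g_j-G_j)^2+b_jg_j^2\ge\frac{b_jG_j^2}{1+b_j}=\frac{\sigma^2(n-1)G_j^2}{s_j+\nu+\eta}.$$
Sum over $j$ and let $\eta\downarrow0$. $\blacksquare$

**A fourth-moment bound.** Use (3), and put $S=X+\Xi^0$ and $V=\Pi X=\Pi W$. Let $\tau=\operatorname{tr}(\Pi\Gamma_{e^\chi})$. Since $\Gamma_{e^\chi}\preceq\Gamma_e\preceq MI$,
$$\mathbb E\|V\|^2=T\tau,\qquad n\omega-rM\le\tau\le nA^2 .$$

The $(t,s)$ entry of $S'V$ is $a'b$, where $a=\Pi S_t$ and $b=\Pi\chi_s$. Here $\Gamma_a\preceq MI$, $\operatorname{tr}\Gamma_b=\tau$, and $\Gamma_{ab}:=\mathbb E\,ab'=\Pi\Gamma_\chi(t-s)\Pi$. By Isserlis' formula,
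$$\mathbb E(a'b)^2=(\operatorname{tr}\Gamma_{ab})^2+\operatorname{tr}(\Gamma_a\Gamma_b)+\operatorname{tr}(\Gamma_{ab}^2)\le(\operatorname{tr}\Gamma_{ab})^2+2M\tau .$$
For the last term we used $\Gamma_{ab}=\Gamma_a^{1/2}Q\,\Gamma_b^{1/2}$, with $Q$ a contraction.

The function $\operatorname{tr}\{\Pi f_\chi(\theta)\}$ lies in $[0,nA^2]$ and has mean $\tau$. Parseval's identity gives $\sum_j[\operatorname{tr}\{\Pi\Gamma_\chi(j)\}]^2\le nA^2\tau$. Hence
$$\mathbb E\|S'V\|^2\le T\tau(nA^2+2MT).\tag{A.2}$$
The same argument gives the same bound for $\mathbb E\|V'V\|^2$.

**Part (i).** Let $G$ be $X$ or $W$. By the Eckart–Young theorem,
$$\|g-G\|^2\ge\|\Pi g-V\|^2\ge\|V\|^2-\sum_{j\le k}\mu_j(V'V)\ge\|V\|^2-\sqrt k\,\|V'V\| .$$
Take expectations, apply (A.2) and the bounds on $\tau$, and divide by $N$.

**Part (ii).** Apply Lemma 1 conditionally on the shocks and $\Xi^0$, and write $B=SS'+\nu I$. Since $\langle G,V\rangle=\|V\|^2$, Cauchy–Schwarz gives
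$$\mathbb E\operatorname{tr}(G'B^{-1}G)\ge\frac{(T\tau)^2}{\mathbb E\operatorname{tr}(V'BV)}.$$
By Gaussianity, $\mathbb E[\|S\|^2\|V\|^2]\le3\,\mathbb E\|S\|^2\,\mathbb E\|V\|^2\le3N(A^2+M)T\tau$. Together with (A.2) and $\sigma^2\le M$, this yields
$$\mathbb E\operatorname{tr}(V'BV)\le T\tau\{nA^2+2MT+Mn+6(A^2+M)T\}\le8(A^2+M)(n+T)T\tau .$$
Thus $\mathbb E\|g-G\|^2\ge\sigma^2(n-1)T\tau/\{8(A^2+M)(n+T)\}$. Use $n-1\ge n/2$ and divide by $N$. If $\tau=0$, the claim is trivial. $\blacksquare$

## B Proofs for Section 3

### B.1 Preliminary lemmas

**Lemma 2.** *There is an absolute constant $\kappa_0\ge1$ with the following property. Let $z$ be a zero-mean stationary Gaussian panel in which each series has spectral density at most $B$, where $B\ge1$. If $\log N\le T$ and $\delta\ge\kappa_0B\sqrt{\log N/T}$, then $\mathbb E\Delta(z)\le\delta$ and $\mathbb P\{\Delta(z)>\delta\}\le\delta$.*

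**Proof.** A sum of products $z_{it}z_{k,t-j}$ over at most $T$ dates is a quadratic form, of operator norm at most one, in a Gaussian vector. That vector has dimension at most $2T$ and covariance at most $2BI$. The centred sum $U$ therefore has the law of $\sum_{l\le2T}\lambda_l(g_l^2-1)$, with independent standard normal $g_l$ and $|\lambda_l|\le2B$.

Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives $\mathbb P(|U|>Tx)\le2\exp\{-\kappa T\min(x^2/B^2,x/B)\}$ for an absolute $\kappa>0$. Hence
$$\mathbb P\big(|U|/T>xB\sqrt{\log N/T}\big)\le2N^{-\kappa x},\qquad x\ge1.\tag{B.1}$$
Take a union bound over the at most $2N^2$ sums. For large $\kappa_0$, this gives $\mathbb P\{\Delta(z)>\delta\}\le1/N\le\delta$. Integrating in $x$ gives the bound on the mean. $\blacksquare$

**Lemma 3.** *The set $\mathcal N$ is closed, convex and symmetric. The minimum in (4) is attained, and $U=Y-\widehat X$ is the projection of $Y$ on $\mathcal N$.*

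**Proof.** Each constraint defines a closed, convex, symmetric set. The objective in (4) is continuous and coercive on $\mathcal H$, so it has a minimizer.

We have $U=(I+\widehat H)^{-1}Y$ and $\widehat X=\widehat HU$. The derivative of $Y'(I+\cdot)^{-1}Y$ at $\widehat H$ in the direction $H$ is $-U'HU$. The penalty is subadditive and positively homogeneous. Comparing $\widehat H$ with $\widehat H+aH$ as $a\downarrow0$ therefore gives $U'HU\le\operatorname{pen}(H)$ for all $H\in\mathcal H$, so $U\in\mathcal N$. Comparing it with $(1\pm a)\widehat H$ gives $U'\widehat HU=\operatorname{pen}(\widehat H)$.

For $V\in\mathcal N$, Cauchy–Schwarz now yields
$$\langle Y-U,V\rangle=U'\widehat HV\le\operatorname{pen}(\widehat H)=\langle Y-U,U\rangle .$$
This inequality characterizes the projection. $\blacksquare$

Given a partition of $\mathbb Z$ into intervals, a *block* is a pair $b=(\ell,I)$, where $I$ is one of the intervals. Put $v_b=\sum_i\sum_{j\in I}K_{i\ell}(j)^2$. Call $b$ *heavy* if $v_b>1$, and *light* otherwise. Only finitely many blocks are heavy.

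**Lemma 4.** *For each integer $1\le T'\le T$, there is a partition into intervals of length $T'$ with $\sum_b\psi(v_b)\le n\rho\,T/T'$.*

**Proof.** Let $I_s=\{1-s,\dots,T'-s\}$. Then $v_{(\ell,I_s)}$ is at most the exposure of the dated shock $(\ell,s)$. Each residue class of $s$ modulo $T'$ gives a partition. The $T'$ corresponding sums add up to at most $N\rho$, so one of them is at most $N\rho/T'$. $\blacksquare$

The *row norm* of a matrix filter $c(L)=\sum_jc_jL^j$ is $\max_i\sum_{k,j}|(c_j)_{ik}|$. It is submultiplicative.

**Lemma 5.** *Let A1 and A2 hold with fixed $A$, and let $T\to\infty$ and $\rho\to0$. For each $\epsilon>0$ there is, eventually, an $n\times n$ filter $c(L)=\sum_{j=0}^mc_jL^j$ such that*
$$\mathbb E\|\chi_t-c(L)\chi_t\|^2\le n\epsilon,\qquad\sum_j\|c_j\|^2\le n\epsilon .$$
*Its row norm is bounded in terms of $\epsilon$ and $A$ only.*

**Proof.** Fix $\eta\ge1$, and choose $d\ge1$ with $\sum_{k>d}(\eta A)^k/(k+1)!\le1/\eta$. Apply Lemma 4 with $T'=\lfloor m/d\rfloor$. Then $\rho'=\rho T/T'\to0$.

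For a heavy block $b=(\ell,I)$, define the $n$-vector $k_b(\theta)=\sum_{j\in I}K_{\cdot\ell}(j)e^{-\iota j\theta}$. Let $w_b$ be the absolute sum of its coefficients. Define
$$H(\theta)=\sum_{b\text{ heavy}}\frac{k_bk_b^*}{w_b}=\sum_{|j|<T'}H_je^{-\iota j\theta},\qquad B(\theta)=\frac{H_0}2+\sum_{j\ge1}H_je^{-\iota j\theta}.$$
Both have row norm at most $A$, and $0\preceq B+B^*=H\preceq AI$. Consider the one-sided filter
$$Q=\frac1\eta\int_0^\eta e^{-aB}\,da=\sum_{k\ge0}\frac{(-\eta B)^k}{(k+1)!}.$$

For any vector $x$, we have $\frac d{da}\|e^{-aB^*}x\|^2=-\|H^{1/2}e^{-aB^*}x\|^2$. So $e^{-aB}$ and $Q$ are contractions at every frequency. Integrating this identity and using Jensen's inequality gives $QHQ^*\preceq I/\eta$.

It follows that the matrix with columns $Qk_b/\sqrt{w_b}$ has squared operator norm at most $1/\eta$. Hence $\|Q\sum_bk_b\|^2\le\eta^{-1}\sum_bw_b$, where both sums run over the heavy blocks of any one shock. Summing over the shocks, the heavy part of $Q(L)\chi_t$ has mean square at most $nA/\eta$. The light part has mean square at most $n\rho'$.

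Next, $\|I-Q(\theta)\|\le\eta\|B(\theta)\|$, because $e^{-aB}$ is a contraction. By Parseval's identity and $w_b\ge\sqrt{v_b}$,
$$\int\|I-Q\|^2\frac{d\theta}{2\pi}\le\eta^2\int\|H\|^2\frac{d\theta}{2\pi}\le\eta^2A\sum_{b\text{ heavy}}\frac{v_b}{w_b}\le\eta^2An\rho'.$$

Let $Q_d$ be the series for $Q$ truncated at degree $d$, and set $c=I-Q_d$. Then $c$ has lags in $\{0,\dots,m\}$ and row norm at most $e^{\eta A}$. Since $Q-Q_d$ has row norm at most $1/\eta$,
$$\frac1n\mathbb E\|\chi_t-c(L)\chi_t\|^2\le3\Big(\rho'+\frac A\eta+\frac{A^2}{\eta^2}\Big),\qquad\frac1n\sum_j\|c_j\|^2\le2\eta^2A\rho'+\frac2{\eta^2}.$$
Choose $\eta$ large, and then let $\rho'\to0$. $\blacksquare$

### B.2 Proof of Theorem 3

**Part (i).** Let $\phi(G)=\sup_{V\in\mathcal N}\langle G,V\rangle$. This function is subadditive and even.

*Step 1: the idiosyncratic component lies in $\mathcal N$.* By A1, $\mathbb E[\Xi'H\Xi]\le M\operatorname{tr}H$ for $H\in\mathcal H$. By the form of $H$,
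$$|\Xi'H\Xi-\mathbb E[\Xi'H\Xi]|\le\Delta(\xi)\,T\sum_{i,k,j}|H_{ik}(j)| .$$
So $\Xi\in\mathcal N$ on the event $\{\Delta(\xi)\le\delta\}$.

*Step 2: a deterministic inequality.* Split $X=X^0+X^1$ in any way, and put $J=\|X^0\|^2+4\phi(X^1)$. Let $D=X-\widehat X=U-\Xi$. If $\Xi\in\mathcal N$, Lemma 3 gives $\langle\widehat X,U-\Xi\rangle\ge0$. Therefore
$$\|D\|^2\le\langle X,U-\Xi\rangle\le\|X^0\|\,\|D\|+2\phi(X^1),$$
and so $\|D\|^2\le J$.

The same bound holds for the estimator computed from noise-free data, since $0\in\mathcal N$. The map $Y\mapsto\widehat X$ is the identity minus a convex projection, so it is 1-Lipschitz. In all cases, then,
$$\|D\|^2\le2J+2\|\Xi\|^2\,\mathbf 1\{\Delta(\xi)>\delta\}.$$
As $\|\Xi\|^2\le N\{M+\Delta(\xi)\}$, Assumption A5 gives
$$\mathbb E\|D\|^2\le2\,\mathbb EJ+4NM\delta.\tag{B.2}$$

*Step 3: the common component is nearly orthogonal to $\mathcal N$.* Apply Lemma 4 with $T'=T$. Retain a coefficient if it lies in a heavy block and exceeds $\sqrt\delta$ in absolute value. Let $X^1$ be generated by the retained coefficients and $X^0$ by the others. Orthonormality of the shocks gives
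$$\mathbb E\|X^0\|^2\le T\sum_{b\text{ light}}v_b+T\sum_{|K|\le\sqrt\delta}K^2,$$
where sums over $K$ run over all the coefficients $K_{i\ell}(j)$.

The retained coefficients of a heavy block $b$ contribute $G_b\varepsilon^b$ to $X^1$. Here $G_b$ is a deterministic matrix and $\varepsilon^b$ collects $2T-1$ consecutive values of one shock. The matrix $G_bG_b'$ is the covariance of a stationary panel, so it belongs to $\mathcal H$. If $w_b$ is the absolute sum of the retained coefficients in $b$, then $\operatorname{pen}(G_bG_b')\le T(Mv_b+\delta w_b^2)$. For every $V\in\mathcal N$,
$$\langle G_b\varepsilon^b,V\rangle\le\|\varepsilon^b\|\,(V'G_bG_b'V)^{1/2}\le\|\varepsilon^b\|\sqrt{T(Mv_b+\delta w_b^2)} .$$
Since $\mathbb E\|\varepsilon^b\|\le\sqrt{2T}$,
$$\mathbb E\phi(X^1)\le\sqrt2\,T\Big(\sqrt M\sum_{b\text{ heavy}}\sqrt{v_b}+\sqrt\delta\sum_{|K|>\sqrt\delta}|K|\Big).$$
Adding the two bounds, and using $4\sqrt2<6$ and Lemma 4,
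$$\mathbb EJ\le6N\sqrt M\rho+6T\sum\min(K^2,\sqrt\delta|K|).$$
Insert this in (B.2) and divide by $N$.

**Part (ii).** The array $PY$ has rank at most $k$, so $\|Y-\widehat C\|\le\|\Pi Y\|$. Put $D=\widehat C-PY$, which has rank at most $2k$. Then
$$\|D\|^2\le2\langle\Pi Y,D\rangle\le2\sqrt{2k\,\mu_1(\Pi YY'\Pi)}\;\|D\| .$$
Since $\Pi\Gamma_y\Pi=\Pi\Gamma_e\Pi$, we have $\mu_1(\Pi YY'\Pi)\le T\{M+n\Delta(y)\}$. Thus $\mathbb E\|D\|^2\le8kN(M/n+\delta)$. Finally, $Py_t-C_t=Pe_t$ has mean square at most $rM$. Both claims follow from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. $\blacksquare$

### B.3 Proof of Theorem 5

**Part (i).** Let $r_i(c)=\mathbb E\{\chi_{it}-c(L)y_t\}^2$ for a deterministic filter $c$. By A1, $|\mathbb E[\xi_{it}\,c(L)\xi_t]|\le M|c|_2$. Hence
$$r_i(c)\le\mathbb E\{y_{it}-c(L)y_t\}^2+2M|c|_2-\mathbb E\xi_{it}^2\le r_i(c)+4M|c|_2.\tag{B.3}$$
Jensen's inequality, followed by a shift of the $a$-th term by $a$ periods, gives
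$$\mathbb E(\widetilde\chi_{i,T+h}-\chi_{i,T+h})^2\le\mathbb E\,\frac1m\sum_{a=1}^m\{\hat c_i^{\,0}(L)y_{T+h+a}-\chi_{i,T+h+a}\}^2.\tag{B.4}$$
This step uses strict stationarity and no independence across dates.

Consider the variables $\chi_{it}$ and $y_{k,t-j}$, with $k\le n$ and $0\le j\le m$. Let $\Delta'$ be the largest error in their sample second moments, computed either on the $m$ dates that define $\hat c_i^{\,0}$ or on the $m$ dates in (B.4). By (B.1), a union bound and $m\ge T/5$, the mean $\mathbb E\Delta'$ is at most an absolute multiple of $\delta$.

Uniformly over $c\in\mathcal C$, both sample mean squares differ from their population values by at most $(1+\delta^{-1/4})^2\Delta'\le4\delta^{-1/2}\Delta'$. By (B.3) and the definition of $\hat c_i^{\,0}$, the average in (B.4) is therefore at most
$$\min_{c\in\mathcal C}\{r_i(c)+4M|c|_2\}+12\,\delta^{-1/2}\Delta'.$$
Take expectations.

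**Part (ii).** Use in (i) the rows of the filter from Lemma 5. They eventually belong to $\mathcal C$, because $\delta\to0$. Averaging over $i$ gives the bound $(1+M)\epsilon+4M\sqrt\epsilon+o(1)$, and $\epsilon$ is arbitrary.

**Part (iii).** The process $\Pi\chi_t$ satisfies A2 with a fixed constant, and its exposures are no larger than those of $\chi_t$. Apply Lemma 5 to it. Let $c^+$ be the resulting filter with the lags below $h$ deleted. The rows of $c^+(L)\Pi$ eventually belong to $\mathcal C$, and their average $\ell_2$ norm is at most $\sqrt\epsilon$. Moreover,
$$\chi_t-c^+(L)\Pi y_t=C_t+Pe^\chi_t+\{I-c(L)\}\Pi\chi_t+\sum_{j<h}c_j\Pi e^\chi_{t-j}-c^+(L)\Pi\xi_t .$$
The last four terms have mean squares at most $rM$, $n\epsilon$, $hMn\epsilon$ and $Mn\epsilon$. Since $\mathbb E\|C_t\|^2\le nA^2$, the claim follows by averaging (i) over $i$ and letting $\epsilon\downarrow0$. $\blacksquare$

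### B.4 Proof of Theorem 6

Throughout, $z$ is standard Gaussian white noise, independent of the Gaussian shocks.

**Part (i).** First let $\xi=z$, and let $\chi_{it}=\varepsilon_{t-iT}$ for $i\le\lfloor\rho_0n\rfloor$ and $\chi_{it}=0$ otherwise. Each dated shock appears at most once. So $\rho\le\rho_0$ and $R^*=\lfloor\rho_0n\rfloor/(2n)\ge\rho_0/4$. This proves the claim if $\sqrt\delta\le\rho_0$.

Now suppose that $\sqrt\delta>\rho_0$. By Bertrand's postulate, there is a prime $p\in[\sqrt n/2,\sqrt n]$. Put $s=\lceil2/\sqrt\delta\rceil$. Then $s\le3/\sqrt\delta\le3n^{1/4}\le p$.

Identify the first $p^2$ series with the points of the plane $\mathbb F_p^2$, and attach one shock to each line. Let $\ell_a(i)$ be the line through $i$ with slope $a$. For signs $\zeta_{ia}=\pm1$, set
$$x_{it}=\frac1s\sum_{a=1}^s\zeta_{ia}\,\varepsilon_{\ell_a(i),t},$$
and set $x_{it}=0$ for the other series. We compare two kinds of model.

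In model $\mathbb P_\zeta$, the signs are fixed, $\chi=x$ and $\xi=z$. Then A2 holds with $A=1$, and A5 holds by Lemma 2. There are $spT$ nonzero exposures, each equal to $p/s^2$. Hence $\rho\le p^{3/2}/n\le n^{-1/4}\le\rho_0$.

In model $\mathbb P_0$, $\chi=0$ and $\xi=x+z$, where the signs are independent, uniform and drawn once. This $\xi$ is stationary and uncorrelated across series and dates, with variances at most 2. So A1 holds. Two points share at most one line, so its covariances given $\zeta$ differ from the unconditional ones by at most $s^{-2}\le\delta/4$. Lemma 2, applied conditionally on $\zeta$ with $B=2$ and tolerance $\delta/2$, then gives A5.

The law of $Y$ under $\mathbb P_0$ is the average of its laws under the $\mathbb P_\zeta$. For any $g$, the risk under $\mathbb P_0$ plus the average risk under the $\mathbb P_\zeta$ is therefore
$$\frac1N\mathbb E\big(\|g\|^2+\|g-x\|^2\big)\ge\frac{\mathbb E\|x\|^2}{2N}=\frac{p^2}{2ns}\ge\frac{\sqrt\delta}{24}.$$
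One of these models has risk at least $\sqrt\delta/48\ge(\rho_0+\sqrt\delta)/96$. The matching upper bound is Theorem 3(i).

**Part (ii).** Put $\beta=\min(b/2,1/64)$ and $G=\lfloor e^{\beta T}\rfloor$, so that $G\le\sqrt n$. Let $\xi=z$ and $\chi_{it}=\sqrt\beta\,\varepsilon_{t-d_iT}$, with $d_i\in\{1,\dots,G\}$. At most $GT$ exposures are nonzero, so $\rho\le\sqrt{G/n}\le n^{-1/4}$.

Draw the $d_i$ independently and uniformly, and reveal the shocks. The vectors $a_d=(\varepsilon_{t-dT})_{t=1}^T$ are independent $N(0,I_T)$. A chi-squared variable with $T$ degrees of freedom falls below $T/2$ with probability at most $e^{-T/16}$. So all distances between the $a_d$ are at least $\sqrt T$, except with probability at most $G^2e^{-T/16}\to0$.

Given the shocks, the rows are independent. The mutual information between $d_i$ and $(Y,\varepsilon)$ is thus at most $\beta T/2$. By Fano's inequality, every guess of $d_i$ is wrong with probability at least
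$$1-\frac{\beta T/2+\log2}{\log G}\to\frac12 .$$
Take as the guess the $d$ for which $\sqrt\beta\,a_d$ is nearest to row $i$ of $g(Y)$. If the guess is wrong and the $a_d$ are separated, that row has squared error at least $\beta T/4$. The Bayes risk, and hence the minimax risk, is at least $\beta/8-o(1)$.

**Part (iii).** Let $X$ be the common component of model (1), and consider the models $Y=OX+Z$ with $O$ orthogonal. The rotation preserves the unit variances and all the exposures, so these models belong to the class.

Give $O$ the Haar distribution. The joint law of $(OX,Y)$ is invariant under rotations, so the Bayes estimator $\mathbb E[OX\mid Y]$ is equivariant. Its risk is therefore the same for every $O$. At $O=I$, Theorem 2(ii) applies with $A=\sigma=\omega=1$, $M=2$ and $r=0$, and bounds this risk below by $n/\{48(n+T)\}$. The minimax risk is at least the Bayes risk. $\blacksquare$
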